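\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Representation of Zeros of a Copositive Cubic Form\\ via Maximal Cliques of a Hypergraph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kostyukova and Tchemisova proved that the maximal cliques of a graph on the minimal zeros of a
copositive matrix give the unique smallest decomposition of its zero set into polytopes.

We extend this theorem to cubic forms that are nonnegative on an arbitrary closed convex pointed
cone. Zeros of minimal support no longer generate the zero set, so we introduce a notion of
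minimal zero that also involves the gradient, and we replace the graph by a hypergraph with edges
of two and three vertices. Its maximal cliques give the smallest decomposition of the zero set
into convex sets of any kind. On the orthant of $\R^p$, $p\ge3$, the largest possible number of
pieces lies between $5\cdot 2^{p-3}$ and $2^p-1$. For polyhedral cones we also prove a
quantitative version: the form dominates the $m$-th power of the distance to the pieces, where the
best exponent $m$ is $1$, $2$ or $3$ in every dimension and can be read off at the minimal zeros.
Both the finite decomposition and the dimension-free exponent fail in degree four.
\end{abstract}

\section{Introduction}

A form is called {\it copositive} over a cone if it takes no negative values on that cone.
Copositive quadratic forms over the nonnegative orthant are given by copositive matrices, and
copositive cubic forms by copositive tensors of order three \cite{Qi}. After homogenization, the
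minimizers of any cubic polynomial on a compact convex set become the zeros of a copositive cubic
form. A description of these zeros is therefore a description of the solution sets of a large
class of nonconvex problems.

For matrices, the zero set is well understood. Hildebrand \cite{H1} showed that every zero is a
sum of {\it minimal} zeros, that is, zeros with inclusion-minimal support. Kostyukova and
Tchemisova \cite{KT} attached a graph to the minimal zeros. Their main result
\cite[Propositions 3 and 4]{KT} states that the set of normalized zeros is the union of the convex
hulls of the maximal cliques of this graph, and that this is the only decomposition with the least
number of polytopes. Near-zeros are controlled by the error bound of Luo and Sturm \cite{LS}: a
nonnegative quadratic function on a polytope dominates the squared distance to its zero set.

Less is known in degree three. Ahmadi and Zhang \cite{AZ} proved that the unconstrained local
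minimizers of a cubic polynomial form a convex set, and that one of them can be found by
semidefinite programming. The result closest to ours is Lemma 3.2 of the recent preprint
\cite{CIP}. It splits the zeros of a nonnegative cubic form on a polyhedral cone into finitely many
polyhedral cones, at most one for each face, using the kernel of a restricted Hessian. The
existence of a polyhedral decomposition is thus known, and we use the same kernel. As for
near-zeros, the error bounds available for general polynomial systems \cite{LMP} involve a power of
the distance that grows exponentially with the dimension, also when the degree is three.

Our aim is to carry the whole theorem of \cite{KT}, with its generators, its cliques and its
uniqueness, over to cubic forms on arbitrary closed convex pointed cones (Theorems \ref{T1} and
\ref{T2}), and to make it quantitative on polyhedral cones, with the exact exponent
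(Theorem \ref{T3}). To the best of our knowledge, these three theorems are new. They rest on
comparing zeros both by their supports and by the faces on which their gradients vanish. For
matrices this pair is the extended support of \cite{H2}, and its second component has no influence
on minimality. For cubic forms it cannot be dropped.

Section 2 fixes the notation. In Section 3 we define minimal zeros, show that they generate all
zeros, and give an algorithm that constructs them in the case of the orthant. Section 4 introduces
the minimal zeros hypergraph, establishes the minimal representation, and estimates its size.
Section 5 contains the error bound. In Section 6 we recover the matrix theorem and show by examples
that the new definitions and the hypotheses are needed.

\section{Problem statement and notation}

Let $K\subset\R^p$, $K\ne\{0\}$, be a closed convex cone containing no line, and let $\ell$ be a
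linear form that is positive on $K\setminus\{0\}$. Then
$$T:=\{t\in K:\ell(t)=1\}$$
is a compact convex set. The basic example is $K=\R^p_+$ with $\ell(t)=t_1+\dots+t_p$. We write
$P:=\{1,\dots,p\}$, $e_k$ for the standard basis vectors, $\ri$ for the relative interior, and
$\dist$ for the Euclidean distance. The sign $\subset$ allows equality.

For $u\in K$, let $\Phi(u)$ be the smallest face of $K$ containing $u$, and let $E(u)$ be its
linear span. On the orthant, $\Phi(u)$ carries the same information as the support of $u$. We use
three standard facts \cite[Section 18]{Rock}:
\begin{itemize}
\item $\Phi(u)$ is a neighbourhood of $u$ in $E(u)$;
\item $K\cap E(u)=\Phi(u)$;
\item if $C\subset K$ is convex and $u\in\ri C$, then $C\subset\Phi(u)$.
\end{itemize}

Throughout, $F$ is a symmetric trilinear form on $\R^p$ such that the cubic form
$f(t):=F(t,t,t)$ is nonnegative on $K$. The set of its {\it normalized zeros},
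$$T_0:=\{t\in T:f(t)=0\},$$
is assumed to be nonempty. If $f(u)=0$, then
\begin{equation}\label{exp}
f(u+\theta v)=3\theta F(u,u,v)+3\theta^2F(u,v,v)+\theta^3f(v).
\end{equation}
Letting $\theta\downarrow0$, we obtain for all $u,v\in K$ with $f(u)=0$:
\begin{equation}\label{opt}
F(u,u,v)\ge0,\qquad\mbox{and}\qquad F(u,u,v)=0\ \Longrightarrow\ F(u,v,v)\ge0.
\end{equation}
In particular, for $u\in T_0$ the set
$$M(u):=\{v\in K:F(u,u,v)=0\}$$
is a face of $K$. It contains $u$, and hence $\Phi(u)\subset M(u)$. On the orthant, $M(u)$ is
generated by the vectors $e_k$ with $\partial f(u)/\partial t_k=0$.

If $C\subset T_0$ is convex, then $f$ vanishes on the cone generated by $C$, and so on the linear
span of $C$. Polarization gives
\begin{equation}\label{pol}
F(u,v,z)=0\quad\forall\,u,v,z\in C.
\end{equation}

We look for representations
\begin{equation}\label{cover}
T_0=\bigcup_{r\in\widetilde S}\widetilde T_0(r),\quad\mbox{where the sets }\widetilde T_0(r)
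\mbox{ are convex},
\end{equation}
with as few terms as possible, and for a description of these terms by distinguished zeros.

\section{Constructing the set of minimal zeros}

For $u,v\in T_0$, write
$$v\preceq u\quad\Longleftrightarrow\quad\Phi(v)\subset\Phi(u)\ \mbox{ and }\ M(v)\supset M(u),$$
and put $Z(u):=\{v\in T_0:v\preceq u\}$. The relation $\preceq$ is reflexive and transitive. We
call $\tau\in T_0$ a {\it minimal zero} if $Z(\tau)=\{\tau\}$. On the orthant, $v\preceq u$ means
that the supports of $v$ and $\nabla f(v)$ are contained in those of $u$ and $\nabla f(u)$,
respectively.

For $u\in T_0$, define
$$V(u):=\{h\in E(u):F(u,h,h)=0\},$$
$$W(u):=\{h\in V(u):F(h,h,z)=0\ \ \forall z\in M(u)\}.$$
The first lemma is the Hessian kernel argument of \cite{AZ,CIP}. We include its short proof.

\begin{lemma}\label{L1}
Let $u\in T_0$. The quadratic form $h\mapsto F(u,h,h)$ is positive semidefinite on $E(u)$. Its
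kernel $V(u)$ is a linear subspace containing $u$, and $f$ vanishes on $V(u)$.
\end{lemma}
{\bf Proof.} Let $h\in E(u)$. Then $f(u+\theta h)\ge0$ for all small $\theta$ of either sign. By
(\ref{exp}), $F(u,u,h)=0$ and $F(u,h,h)\ge0$. If moreover $F(u,h,h)=0$, then $\theta^3f(h)\ge0$ for
both signs of $\theta$, so $f(h)=0$. $\ \Box$

\begin{proposition}\label{P1}
Let $u\in T_0$.
\begin{enumerate}
\item[a)] For each $z\in M(u)$, the form $h\mapsto F(h,h,z)$ is positive semidefinite on $V(u)$.
Hence $W(u)$ is a linear subspace.
\item[b)] $Z(u)=T\cap W(u)$ and $u\in\ri Z(u)$. The zero $u$ is minimal if and only if
$\dim W(u)=1$.
\item[c)] $Z(u)$ is the convex hull of the minimal zeros contained in it.
\end{enumerate}
\end{proposition}
{\bf Proof.} a) The set $K\cap V(u)$ is a neighbourhood of $u$ in $V(u)$, and $f$ vanishes on it.
By (\ref{opt}), the quadratic form $h\mapsto F(h,h,z)$ is nonnegative on this neighbourhood. It
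vanishes at $u$ because $z\in M(u)$. A quadratic form with a local minimizer is positive
semidefinite. The set $W(u)$ is the intersection of the kernels of these forms.

b) Let $v\preceq u$. Then $v\in E(u)$ and $F(v,v,z)=0$ for all $z\in M(u)$. The choice $z=u$ gives
$v\in V(u)$, and so $v\in W(u)$. Conversely, let $v\in T\cap W(u)$. Then $v\in T_0$ by Lemma
\ref{L1}, $v\in K\cap E(u)=\Phi(u)$, and $M(v)\supset M(u)$ by the definition of $W(u)$. Thus
$Z(u)=T\cap W(u)$.

Since $W(u)\subset E(u)$, the set $T\cap W(u)$ is a neighbourhood of $u$ in the affine space
$\{h\in W(u):\ell(h)=1\}$, whose dimension is $\dim W(u)-1$. This gives the other two claims.

c) By b), $Z(u)$ is compact and convex, so it is the convex hull of its extreme points. Let $v$ be
one of them. Then $Z(v)$ is a convex subset of $Z(u)$ and $v\in\ri Z(v)$. This is possible only if
$Z(v)=\{v\}$. $\ \Box$

\medskip
The next lemma is the reason for the choice of the relation $\preceq$. It says that if $f$ is flat
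to second order at $u$ in some direction, then it is so at every zero below $u$.

\begin{lemma}\label{L2}
Let $u\in T_0$ and $x\in K$ satisfy $F(u,u,x)=F(u,x,x)=0$. Then
$$F(v,v,x)=F(v,x,x)=0\quad\forall v\in Z(u).$$
\end{lemma}
{\bf Proof.} For $v\in Z(u)$ we have $x\in M(u)\subset M(v)$. Hence $F(v,v,x)=0$, and (\ref{opt})
gives $F(v,x,x)\ge0$. Thus the linear function $v\mapsto F(v,x,x)$ is nonnegative on the convex set
$Z(u)$ and vanishes at its relative interior point $u$. It therefore vanishes on all of $Z(u)$.
$\ \Box$

\medskip
Let $\{\tau(j),\,j\in J\}$ be the set of all minimal zeros, listed without repetition, and put
$M(j):=M(\tau(j))$. A minimal zero $\tau$ is the only normalized zero with the pair of faces
$(\Phi(\tau),M(\tau))$. Hence $J$ is finite when $K$ is polyhedral, and $|J|\le3^p$ for the
orthant. For other cones $J$ may be infinite.

We finish the section with a procedure for $K=\R^p_+$. For $\overline P\subset P$, let
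$\R^{\overline P}$ be the span of the vectors $e_k$, $k\in\overline P$.

\medskip
\centerline{\bf Algorithm.}
\medskip

Perform the following steps for each nonempty $\overline P\subset P$.

{\bf Step 1.} Find a local minimizer $\widehat u$ of $f$ on the affine space
$A:=\{t\in\R^{\overline P}:\ell(t)=1\}$, with no sign constraints. If there is none, or if
$f(\widehat u)\ne0$, discard $\overline P$.

{\bf Step 2.} Compute the subspace
$V:=\{h\in\R^{\overline P}:F(\widehat u,h,e_k)=0\ \ \forall k\in\overline P\}$.

{\bf Step 3.} For each $N$ with $\overline P\subset N\subset P$, compute the subspace
$$W_N:=\{h\in V:F(h,h',e_k)=0\ \ \forall h'\in V,\ \forall k\in N\}.$$
If $W_N$ is spanned by a single vector $u\in T$ with support $\overline P$, record $u$.

\medskip
Step 1 is the problem that \cite[Algorithm 2]{AZ} reduces to semidefinite programming. Steps 2 and
3 require only linear algebra. Exact real arithmetic is understood.

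\begin{proposition}\label{P2}
The recorded vectors are exactly the minimal zeros of $f$.
\end{proposition}
{\bf Proof.} A univariate polynomial of degree at most three with two local minimizers is
constant. So $f$ is constant on the line through any two of its local minimizers on $A$, and all
of them have the same value.

Suppose that this value is zero. Then $f\ge0$ near $\widehat u$ in $\R^{\overline P}$. As in Lemma
\ref{L1}, the form $F(\widehat u,h,h)$ is positive semidefinite on $\R^{\overline P}$, its kernel
is $V$, $\widehat u\in V$, and $f$ vanishes on $V$. Consequently, all points of $V\cap A$ near
$\widehat u$ are local minimizers. Conversely, every local minimizer $u'$ satisfies
$F(\widehat u,u',u')=0$, since $f$ vanishes on the span of $\widehat u$ and $u'$. Hence $V$ is the
span of all local minimizers and does not depend on the choice of $\widehat u$.

A normalized zero $u$ with support $\overline P$ is a local minimizer on $A$. For such a zero,
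$\overline P$ is not discarded and $V=V(u)$. Put $N(u):=\{k\in P:e_k\in M(u)\}$. By Proposition
\ref{P1}a), $W(u)=W_{N(u)}$. So every minimal zero is recorded, by Proposition \ref{P1}b).

Now let $u$ be recorded for the sets $\overline P$ and $N$. Then $u\in T\cap V$ is a zero with
support $\overline P$, and $F(u,u,e_k)=0$ for $k\in N$. Thus $N\subset N(u)$ and
$W(u)\subset W_N$. It follows that $\dim W(u)=1$, and $u$ is minimal. $\ \Box$

\section{The minimal representation of the set of all normalized zeros}

We return to a general cone $K$. The {\it minimal zeros hypergraph} $H(f)$ has the vertex set $J$
and two kinds of edges:
\begin{itemize}
\item the pairs $\{i,j\}$ such that $\tau(i)\in M(j)$ and $\tau(j)\in M(i)$;
\item the triples $\{i,j,k\}$ whose three pairs are edges and for which\\
$F(\tau(i),\tau(j),\tau(k))=0$.
\end{itemize}
A {\it clique} is a nonempty set $I\subset J$ all of whose subsets of two or three elements are
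edges. Equivalently,
\begin{equation}\label{clique}
F(\tau(i),\tau(j),\tau(k))=0\quad\mbox{for all }i,j,k\in I,\mbox{ distinct or not}.
\end{equation}
Let $\{J(s),\,s\in S\}$ be the set of all distinct maximal cliques, and put
$$T_0(s):=\conv\{\tau(j),\,j\in J(s)\},\quad s\in S.$$

\begin{theorem}\label{T1}
The sets $T_0(s)$, $s\in S$, are pairwise distinct, and they are exactly the maximal convex subsets
of $T_0$. In particular,
\begin{equation}\label{rep}
T_0=\bigcup_{s\in S}T_0(s).
\end{equation}
Moreover, $J(s)=\{j\in J:\tau(j)\in T_0(s)\}$, and $Z(u)\subset T_0(s)$ for every $u\in T_0(s)$.
\end{theorem}
{\bf Proof.} For a clique $I$, the set $C_I:=\conv\{\tau(j),\,j\in I\}$ lies in $T_0$ by
(\ref{clique}) and trilinearity. By Zorn's lemma, every convex subset of $T_0$ lies in a maximal
one.

Let $C$ be a maximal convex subset of $T_0$, and let $u\in C$. Take $x\in C$ and $v\in Z(u)$. By
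(\ref{pol}), $F(u,u,x)=F(u,x,x)=0$. Lemma \ref{L2} gives $F(v,v,x)=F(v,x,x)=0$, so the segment
$[v,x]$ lies in $T_0$. Since $C$ and $Z(u)$ are convex, the union of these segments is
$\conv(C\cup Z(u))$. The maximality of $C$ yields
$$Z(u)\subset C\quad\forall u\in C.$$
Put $J_C:=\{j\in J:\tau(j)\in C\}$. The last inclusion and Proposition \ref{P1}c) show that
$C=\conv\{\tau(j),\,j\in J_C\}$. By (\ref{pol}), $J_C$ is a clique. If a clique $I$ contains $J_C$,
then $C\subset C_I\subset T_0$, so $C_I=C$ and $I\subset J_C$. Hence $J_C$ is a maximal clique.

Conversely, let $I$ be a maximal clique, and let $C$ be a maximal convex subset of $T_0$ containing
$C_I$. Then $I\subset J_C$, so $I=J_C$ and $C_I=C$. Thus $I\mapsto C_I$ and $C\mapsto J_C$ are
mutually inverse bijections between the maximal cliques and the maximal convex subsets. Every point
of $T_0$ lies in one of the latter, which gives (\ref{rep}). $\ \Box$

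\begin{corollary}\label{C1}
Let $s\in S$ and $u\in\ri T_0(s)$. Then $T_0(s)=T\cap V(u)$. The face $\Phi_*(s):=\Phi(u)$ does not
depend on the choice of $u$, and the faces $\Phi_*(s)$, $s\in S$, are pairwise distinct. If $K$ is
polyhedral, then $S$ is finite and each $T_0(s)$ is a polytope.
\end{corollary}
{\bf Proof.} We have $T_0(s)\subset\Phi(u)$, so $\Phi(u)$ is the smallest face containing
$T_0(s)$. By (\ref{pol}), $T_0(s)\subset T\cap V(u)$. The latter set is a convex subset of $T_0$ by
Lemma \ref{L1}, so equality holds.

Suppose that $\Phi_*(\bar s)=\Phi_*(s)$. For $v\in\ri T_0(\bar s)$ we have $v\in E(u)$ and
$u\in\Phi(v)\subset M(v)$, that is, $v\in V(u)$. Taking closures gives
$T_0(\bar s)\subset T_0(s)$, whence $\bar s=s$. The last claim holds because $J$ is finite for
polyhedral $K$. $\ \Box$

\medskip
We now compare (\ref{rep}) with its competitors, which may consist of arbitrary convex sets.

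\begin{theorem}\label{T2}
Suppose that (\ref{cover}) holds with a finite or countable set $\widetilde S$. Then
$|\widetilde S|\ge|S|$. If $|\widetilde S|=|S|<\infty$, then, after renumbering, the closure of
$\widetilde T_0(s)$ equals $T_0(s)$ for every $s\in S$. In particular, when $S$ is finite,
(\ref{rep}) is the only representation by the least number of closed convex sets.
\end{theorem}
{\bf Proof.} Call $r\in\widetilde S$ {\it essential for} $s\in S$ if
$\widetilde T_0(r)\cap T_0(s)$ has the same affine hull as $T_0(s)$. For every other $r$, this
intersection lies in a proper, possibly empty, affine subspace of that hull. Countably many such
subspaces form a null set. Hence the sets $\widetilde T_0(r)$ with $r$ essential for $s$ cover a
dense subset of $T_0(s)$. In particular, each $s$ has an essential index.

Let $r$ be essential for $s$. By Theorem \ref{T1}, $\widetilde T_0(r)\subset T_0(\bar s)$ for some
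$\bar s\in S$, which we choose depending on $r$ only. By Corollary \ref{C1}, $T_0(\bar s)$ is the
intersection of $T$ with a subspace. This subspace contains $\widetilde T_0(r)\cap T_0(s)$, and
therefore $T_0(s)$. So $T_0(s)\subset T_0(\bar s)$, and $s=\bar s$ by maximality. Thus $r$ is
essential for only one $s$, and $\widetilde T_0(r)\subset T_0(s)$.

It follows that $|\widetilde S|\ge|S|$. If both numbers are finite and equal, then each $s$ has
exactly one essential index $r$, and $\widetilde T_0(r)$ is a dense subset of the closed set
$T_0(s)$. $\ \Box$

\begin{corollary}\label{C2}
If $K$ is polyhedral, then $T_0$ is homotopy equivalent to the simplicial complex formed by the
cliques of $H(f)$.
\end{corollary}
{\bf Proof.} Let $\emptyset\ne S'\subset S$. If the sets $T_0(s)$, $s\in S'$, share a point $u$,
then by Theorem \ref{T1} they share $Z(u)$, which contains a minimal zero. So they intersect if and
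only if the cliques $J(s)$, $s\in S'$, do. Hence the family $\{T_0(s)\}$ has the same nerve as the
family of maximal simplices of the clique complex. By the nerve theorem \cite{Bj}, a finite union
of polytopes is homotopy equivalent to its nerve. $\ \Box$

\medskip
For a copositive matrix, the faces $\Phi_*(s)$ form an antichain \cite[Corollary 4]{KT}, so
Sperner's theorem gives $|S|=O(2^p/\sqrt p)$. For cubic forms, a fixed proportion of all faces can
carry a piece.

\begin{proposition}\label{P3}
Let $K=\R^p_+$, $p\ge3$. Then $|S|\le2^p-1$, and there is a copositive cubic form with
$|S|=5\cdot2^{p-3}$.
\end{proposition}
{\bf Proof.} The upper bound follows from Corollary \ref{C1}; it is also a consequence of the
decomposition in \cite{CIP}. For the lower bound, put $\sigma:=y+z$ and
$$g(x,y,z):=x(x-\sigma)^2+yz(9\sigma-7x).$$
From $\sigma^2=(y-z)^2+4yz$ and
$4x(x-\sigma)^2+\sigma^2(9\sigma-7x)=(2x-3\sigma)^2(x+\sigma)$, we obtain
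$$\sigma^2g=x(x-\sigma)^2(y-z)^2+yz(x+\sigma)(2x-3\sigma)^2.$$
Also, $g(x,0,0)=x^3$. Hence $g\ge0$ on $\R^3_+$, and its zeros other than the origin have
$\sigma>0$. If $yz=0$, then $g$ vanishes exactly for $x\in\{0,\sigma\}$. If $yz>0$, it vanishes
exactly when $2x=3\sigma$ and $y=z$. So $g$ has five rays of zeros, generated by
$$(0,1,0),\quad(0,0,1),\quad(1,1,0),\quad(1,0,1),\quad(3,1,1).$$
Now let
$$f(t):=g(t_1,t_2,t_3)+\sum_{k=4}^pt_k(t_k-t_1-t_2-t_3)^2.$$
A vector $t\in\R^p_+\setminus\{0\}$ is a zero of $f$ if and only if $(t_1,t_2,t_3)$ is a positive
multiple of one of the five vectors above and $t_k\in\{0,\,t_1+t_2+t_3\}$ for all $k\ge4$. Thus
$T_0$ consists of $5\cdot2^{p-3}$ points. $\ \Box$

\section{A quantitative form of the representation}

In this section $K$ is polyhedral, so $T$ and the sets $T_0(s)$ are polytopes. We compare $f(t)$
with
$$d(t):=\min_{s\in S}\dist(t,T_0(s))=\dist(t,T_0).$$
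Consider two conditions at the minimal zeros:
\begin{enumerate}
\item[(A)] $f(v)=0$ whenever $j\in J$ and $v\in M(j)$;
\item[(B)] $f(v)=0$ whenever $j\in J$, $v\in M(j)$ and $F(\tau(j),v,v)=0$.
\end{enumerate}
Put $m(f):=1$ if (A) holds, $m(f):=2$ if (B) holds but (A) does not, and $m(f):=3$ if (B) fails.

We shall use the following elementary fact. If $Y$ is a finite union of polytopes and $u\in Y$,
then $Y$ coincides near $u$ with $u+C$ for some closed cone $C$. Therefore
\begin{equation}\label{conic}
\dist(u+\lambda h,Y)=\lambda\dist(u+h,Y)
\end{equation}
whenever $\lambda\ge0$ and both $h$ and $\lambda h$ are small enough.

\begin{lemma}\label{L3}
Let $u\in T_0$. There exist $\gamma>0$ and a polytope $T(u)\subset T$, which is a neighbourhood of
$u$ in $T$, such that
$$F(u,t,t)\ \ge\ F(u,u,t)\ \ge\ \gamma\dist(t,T\cap M(u))\quad\forall t\in T(u).$$
\end{lemma}
{\bf Proof.} Write $y\in T$ as a convex combination of the vertices of $T$, and let $\beta$ be the
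total weight of the vertices outside $M(u)$. Replacing these vertices by $u$ gives a point
$y'\in T\cap M(u)$ with $\|y-y'\|\le\beta\operatorname{diam}T$. The linear function $F(u,u,\cdot)$
is positive at the finitely many vertices outside $M(u)$ and zero at the others. Hence
$$F(u,u,y)\ge\gamma\|y-y'\|$$
with some $\gamma>0$ independent of $y$. This proves the second inequality on all of $T$.

By (\ref{opt}), $F(u,y',y')\ge0$, and the function $y\mapsto F(u,y,y)$ is Lipschitz on $T$. So
there is $L>0$ with $F(u,y,y)\ge-LF(u,u,y)$ for all $y\in T$. Put $\rho:=1/(2+L)$ and
$T(u):=(1-\rho)u+\rho T$. Since $T$ is a polytope, $T(u)$ is a neighbourhood of $u$ in $T$. For
$t=(1-\rho)u+\rho y$ with $y\in T$, we get
\begin{align*}
F(u,t,t)&=2\rho(1-\rho)F(u,u,y)+\rho^2F(u,y,y)\\
&\ge\rho\,(2-2\rho-L\rho)\,F(u,u,y)=\rho F(u,u,y)=F(u,u,t).\quad\Box
\end{align*}

\begin{lemma}\label{L4}
Let $\varphi$ be a form of degree $n$ that is nonnegative on a polytope $\Pi$. Assume that its zero
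set $\Pi_0$ in $\Pi$ is a nonempty finite union of polytopes, and put $\delta(t):=\dist(t,\Pi_0)$.
Let $m>0$, and suppose that there is no $c>0$ with $\varphi\ge c\,\delta^m$ on $\Pi$. Then there
exist $u\in\Pi_0$, points $x_k\in\Pi\setminus\Pi_0$ with $x_k\to u$, and numbers
$\varepsilon_k\downarrow0$ such that
$$u^\top\nabla\varphi(x_k)<(n-m)\,\varepsilon_k\,\delta(x_k)^m\quad\forall k.$$
\end{lemma}
{\bf Proof.} Take $\varepsilon_k\downarrow0$, and let $x_k$ minimize
$\varphi-\varepsilon_k\delta^m$ on $\Pi$. By assumption,
$0\le\varphi(x_k)<\varepsilon_k\delta(x_k)^m$. So $x_k\notin\Pi_0$ and $\varphi(x_k)\to0$. Passing
to a subsequence, we may assume that $x_k\to u\in\Pi_0$.

Apply (\ref{conic}) to $\Pi$ and to $\Pi_0$. For large $k$ and for all $\lambda$ in an open
interval around $1$, the point $u+\lambda(x_k-u)$ lies in $\Pi$, and its distance to $\Pi_0$ is
$\lambda\delta(x_k)$. The derivative of $\varphi-\varepsilon_k\delta^m$ along this segment must
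vanish at $\lambda=1$:
$$(x_k-u)^\top\nabla\varphi(x_k)=m\,\varepsilon_k\delta(x_k)^m.$$
Euler's identity now gives
$$u^\top\nabla\varphi(x_k)=n\varphi(x_k)-m\,\varepsilon_k\delta(x_k)^m
<(n-m)\,\varepsilon_k\delta(x_k)^m.\quad\Box$$

As a first application, let $q$ be a quadratic form that is nonnegative on a polytope
$\Pi\subset T$ and has a nonempty zero set $\Pi_0$ there. By Theorem \ref{T1} and Corollary
\ref{C1}, applied to $\ell q$ and the cone generated by $\Pi$, the set $\Pi_0$ is a finite union of
polytopes. For $u\in\Pi_0$ and $x\in\Pi$ we have
$u^\top\nabla q(x)=(x-u)^\top\nabla q(u)\ge0$, since $u$ minimizes $q$ on $\Pi$. So Lemma \ref{L4}
with $n=m=2$ yields the bound known from \cite{LS}: for some $c>0$,
\begin{equation}\label{quad}
q(t)\ge c\,\dist(t,\Pi_0)^2\quad\forall t\in\Pi.
\end{equation}

\begin{theorem}\label{T3}
Let $K$ be polyhedral and $m:=m(f)\in\{1,2,3\}$. There is $c>0$ such that
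\begin{equation}\label{eb}
f(t)\ge c\,d(t)^m\quad\forall t\in T.
\end{equation}
If $T_0\ne T$, then $m$ cannot be replaced by any smaller positive exponent.
\end{theorem}
{\bf Proof.} Suppose that (\ref{eb}) fails for every $c>0$. Lemma \ref{L4} gives $u\in T_0$, points
$x_k\in T\setminus T_0$ tending to $u$, and $\varepsilon_k\downarrow0$ with
\begin{equation}\label{bad}
3F(u,x_k,x_k)<(3-m)\,\varepsilon_k\,d(x_k)^m.
\end{equation}
For large $k$ we have $x_k\in T(u)$. If $m=3$, then (\ref{bad}) contradicts Lemma \ref{L3}. If
$m\le2$, a contradiction follows once we show that, for some $c'>0$,
\begin{equation}\label{polar}
F(u,t,t)\ge c'd(t)^m\quad\forall t\in T(u).
\end{equation}
By Proposition \ref{P1}c), we can choose $j\in J$ with $\tau(j)\preceq u$.

Let $m=1$. By (A), $T\cap M(u)\subset T\cap M(j)\subset T_0$, and (\ref{polar}) follows from Lemma
\ref{L3}.

Let $m=2$. By Lemma \ref{L3}, the form $q(t):=F(u,t,t)$ is nonnegative on $T(u)$, and it vanishes
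at $u$. Suppose that $t\in T(u)$ and $q(t)=0$. The same lemma gives $F(u,u,t)=0$. Then Lemma
\ref{L2} shows that $t\in M(j)$ and $F(\tau(j),t,t)=0$, so $t\in T_0$ by (B). Thus the zero set of
$q$ in $T(u)$ lies in $T_0$, and (\ref{quad}) gives (\ref{polar}). This proves (\ref{eb}).

It remains to show that $m$ is optimal. Let $m=1$. Since $f$ is Lipschitz on $T$, it is bounded by
a multiple of $d$. As $T_0\ne T$, the function $d$ takes arbitrarily small positive values, so no
exponent below $1$ works.

Let $m\in\{2,3\}$. Choose $j\in J$ and $v\in T$ violating (A) if $m=2$, and violating (B) if $m=3$.
Put $t_\theta:=(1-\theta)\tau(j)+\theta v$. The polynomial $\theta\mapsto f(t_\theta)$ is divisible
by $\theta^m$, and it is nonzero because $f(v)>0$. So $t_\theta\notin T_0$ for small $\theta>0$. By
(\ref{conic}), $d(t_\theta)=\kappa\theta$ for such $\theta$, with a constant $\kappa>0$. Hence no
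exponent below $m$ works. $\ \Box$

\medskip
The bound extends to unbounded polyhedra. In this form it is a quantitative version of the
theorem of Andronov, Belousov and Shironin that a cubic polynomial bounded below on a polyhedron
attains its infimum (see \cite{Kl}).

\begin{corollary}\label{C3}
Let $g$ be a polynomial of degree at most three with a finite infimum $g_*$ on a polyhedron
$Q\subset\R^n$, and let $Q_0:=\{x\in Q:g(x)=g_*\}$. Then $Q_0\ne\emptyset$, and for some $c>0$,
$$g(x)-g_*\ge c\,\min\{1,\dist(x,Q_0)\}^3\quad\forall x\in Q.$$
\end{corollary}
{\bf Proof.} With the convention $\dist(x,\emptyset)=\infty$, the inequality implies
$Q_0\ne\emptyset$. It suffices to prove it on each nonempty intersection $Q'$ of $Q$ with a closed
orthant. The closure $K$ of the cone generated by $Q'\times\{1\}$ is polyhedral and contains no
line, and the form $f(x,x_0):=x_0^3\,(g(x/x_0)-g_*)$ is nonnegative on it. Its zero set $Y$ in $K$
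is a finite union of polyhedral cones, and $f\ge c_1\dist(\cdot,Y)^3$ on $K$ for some $c_1>0$. This
follows from Theorem \ref{T3}, the boundedness of $d$ on $T$, and homogeneity; if $Y=\{0\}$, it
follows from compactness.

Let $x\in Q'$, and let $Y'=\{z:Bz\le0\}$ be one of these cones nearest to $(x,1)$. If $Y'$ lies in
the hyperplane $x_0=0$, then $\dist((x,1),Y')\ge1$. Otherwise the polyhedron
$\{x':B(x',1)\le0\}$ is a nonempty subset of $Q_0$. By Hoffman's theorem \cite{Hof}, the distance
to a nonempty polyhedron is at most a constant times the violation of its inequalities. Hence
$\dist(x,Q_0)\le c_2\dist((x,1),Y')$, with $c_2$ depending only on $B$. There are finitely many
cones $Y'$, and the claim follows. $\ \Box$

\section{Some remarks}

{\bf The matrix case.} Let $X$ be a symmetric matrix with $t^\top Xt\ge0$ on $K$, and put
$f(t):=\ell(t)\,t^\top Xt$. Then
\begin{equation}\label{mat}
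3F(u,v,z)=\ell(u)\,v^\top Xz+\ell(v)\,u^\top Xz+\ell(z)\,u^\top Xv.
\end{equation}
So for $u\in T_0$ we have $u^\top Xz\ge0$ on $K$, and $M(u)=\{z\in K:u^\top Xz=0\}$.

Let $v\in T_0\cap\Phi(u)$. Then $u^\top Xv=0$, so $u-\varepsilon v$ is a zero in $K$ for small
$\varepsilon>0$. For $z\in M(u)$, the nonnegative numbers $(u-\varepsilon v)^\top Xz$ and
$\varepsilon v^\top Xz$ add up to zero. Hence $M(v)\supset M(u)$ holds automatically. On the
orthant, a zero is therefore minimal in our sense exactly when no other normalized zero has its
support inside that of the given one. By \cite[Lemma 3.5]{H1}, this is the usual notion.

For three zeros, the terms in (\ref{mat}) are nonnegative. So the cliques of $H(f)$ are those of
the graph with edges $\tau(i)^\top X\tau(j)=0$, which is the minimal zeros graph of \cite{KT}. Thus
Theorems \ref{T1} and \ref{T2} contain \cite[Propositions 3 and 4]{KT}. They also extend these
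propositions to matrices that are copositive over other cones, such as the second-order and
semidefinite cones. Proposition \ref{P3} concerns cubic forms only, and we do not determine the
largest value of $|S|$ for matrices.

\medskip
{\bf Example 1.} Zeros of minimal support do not suffice. For $f(t)=t_3(t_1-t_2)^2$ on $\R^3_+$,
$$T_0=[e_1,e_2]\cup[w,e_3],\quad\mbox{where }w:=\tfrac12(e_1+e_2).$$
The zeros of minimal support are $e_1,e_2,e_3$, and the second segment is not the convex hull of
any of their subsets. Here $\nabla f(w)=0$, whereas $\partial f/\partial t_3>0$ at all other points
of $[e_1,e_2]$. So $w$ is a minimal zero in our sense. The maximal cliques correspond to
$\{e_1,e_2,w\}$ and $\{w,e_3\}$.

\medskip
{\bf Example 2.} A graph does not suffice either. Let $H$ be any hypergraph on $P$ with edges of
two and three vertices, such that the pairs inside each triple edge are edges. Put
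$$f(t):=\sum_{\{i,j\}\notin H}t_it_j(t_i+t_j)+\sum_{\{i,j,k\}\notin H}t_it_jt_k,$$
where the indices in each term are distinct. All coefficients of $F$ are nonnegative, so
$F(u,u,z)\ge u_i^2F(e_i,e_i,z)$ for $u,z\in\R^p_+$. Hence $e_i\preceq u$ for every $u\in T_0$ with
$u_i>0$, and the minimal zeros are $e_1,\dots,e_p$. It follows that $H(f)=H$.

\medskip
{\bf Example 3.} Degree three is the limit. The normalized zeros of $(t_1t_3-t_2^2)^2$ on $\R^3_+$
form an arc of a nondegenerate conic, which is not a countable union of convex sets. Next, consider
the following variant of a well-known construction (see \cite{Ko}):
$$t_{p-1}^4+\sum_{k=1}^{p-2}(t_{k+1}t_p-t_k^2)^2.$$
Its only normalized zero is $e_p$. On the curve $t_p=1$, $t_k=\theta^{2^{k-1}}$ for $k<p$, it equals
$\theta^{2^p}$, while the distance to $e_p$ has order $\theta$. So for quartic forms the exponent in
(\ref{eb}) can be as large as $2^p$. Multiplying by powers of $\ell$ gives such examples in all
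higher degrees.

\medskip
{\bf Example 4.} Unlike Theorems \ref{T1} and \ref{T2}, Theorem \ref{T3} does not extend to all
cones. Let $K=\{t\in\R^3:t_3\ge\sqrt{t_1^2+t_2^2}\}$, $\ell(t)=t_3$ and $f(t)=(t_3-t_1)^3$. Then
$T_0=\{(1,0,1)\}$, and $f(t)=\dist(t,T_0)^6/8$ on the boundary circle of $T$.

\end{document}
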